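# TESTING CONDITIONAL INDEPENDENCE GIVEN A FITTED INDEX WITHOUT SMOOTHNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

Conditional independence given a known continuous index cannot be tested unless the conditional distributions are restricted. This paper shows that estimation error in a linear index removes the need for such restrictions. The hypothesis concerns the fitted index, not its limit, and the covariates must have a bounded density with polynomially decaying tails. For an index fitted on separate data, the minimax rate for a Cramér–von Mises measure of dependence is found for every distribution of the fitted direction. Uniformly consistent tests exist if and only if two independent fits differ by an amount of larger order than $n^{-2}$. Smooth, nondegenerate $\sqrt n$-consistent estimators allow the rate $n^{-1/2}$ with two or more covariates. With three or more they allow an asymptotically distribution-free test based on local Rosenblatt transforms.

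**1. Introduction.** Let $Y$ and $Z$ be random variables and let $X$ be a random vector in $\mathbf R^d$, $d\ge2$. For a unit vector $\theta$, consider the hypothesis

$$(1)\qquad H_0(\theta):\ Y\perp\!\!\!\perp Z\mid\theta^\top X .$$

In practice the direction is fitted to data, and it is the fitted index $\hat\theta^\top X$ that is put to use. Subjects are stratified on a fitted propensity score, and one asks whether the score balances a covariate across treatment groups [Rosenbaum and Rubin (1983)]. Applicants are ranked by a fitted risk score, and one asks whether group membership predicts the outcome once the score is known [Chouldechova (2017)]. Both are instances of $H_0(\hat\theta)$, read as a statement about a new observation with $\hat\theta$ held fixed. This paper determines when, and at what rate, $H_0(\hat\theta)$ can be tested with no restriction on the conditional distribution of $(Y,Z)$ given $X$.

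Song (2009) used Rosenblatt transforms to construct distribution-free tests of $H_0(\theta_0)$, where $\theta_0$ is the limit of $\hat\theta$. Among his conditions are two derivatives of the conditional distribution functions in the index, and under his conditions the error in $\hat\theta$ has no asymptotic effect. Related tests appear in Delgado and González Manteiga (2001), Einmahl, Kojevnikov and Werker (2025) and Song and Yuan (2026).

For a fixed conditioning variable, some such restriction is unavoidable. Shah and Peters (2020) proved that a test which is valid at all absolutely continuous null distributions has no power beyond its level. Sutherland (2026) showed that, even with bounded densities, pointwise asymptotic validity is incompatible with consistency; see also Boeken et al. (2026). Uniformly valid tests have accordingly relied on smoothness [Neykov, Balakrishnan and Wasserman (2021), Kim et al. (2022)], on shape constraints [Hore et al. (2025)] or on knowledge of a conditional distribution [Candès et al. (2018)].

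We show that the error in $\hat\theta$ can take the place of these restrictions. Suppose that $X$ has a bounded density with polynomially decaying tails, and that $\hat\theta$ is independent of the $n$ observations used for testing. Dependence is measured in a Cramér–von Mises norm. We obtain matching upper and lower bounds for every distribution of $\hat\theta$, with two consequences.

- Uniformly consistent testing is possible if and only if two independent copies of $\hat\theta$ differ by an amount of larger order than $n^{-2}$.
- The dependence can be estimated at the rate $n^{-1/2}$ if and only if the distribution of $\hat\theta$ gives mass $O_P(n^{-1/2})$ to the ball of radius $1/n$ around the realized value.

Smooth nondegenerate estimators based on about $n$ observations satisfy the second condition already for $d=2$. They may be computed from the testing sample itself at the cost of a factor $\sqrt{\log n}$. For $d\ge3$ and a separate fitting sample, we recover Song's distribution-free limit at the fitted index with no smoothness in the index.

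The reason is geometric. Dependence hidden in oscillations of wavelength $h$ along one direction cannot be seen from directions much more than $h$ away, and a bounded function has only a bounded amount of energy to share among directions. This is the principle behind the projection theorems of Marstrand (1954), Falconer (1982) and Peres and Schlag (2000), and Lemma 1 is a version of Falconer's argument. The viewpoint resembles smoothed analysis [Spielman and Teng (2004)]. It differs from smoothing the score itself [e.g., Błasiok and Nakkiran (2024)], since no noise is added to any observation and the fitted index remains a function of $X$.

The lower bound combines random signs [Ingster (1987), Bickel and Ritov (1988)] with a product of the kind used by Salem and Zygmund (1947). The product hides dependence in many directions at once while keeping probabilities bounded.

None of this makes $H_0(\theta_0)$ testable without restrictions. In a smooth single-index model, however, the two hypotheses agree closely enough that the distribution-free test is also valid for $H_0(\theta_0)$.

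Section 2 gives the minimax theory, Section 3 the distribution-free test, and Section 4 a stronger conclusion for discrete variables. Proofs are collected in the Appendix.

**2. Main results.** Let $(Y_i,Z_i,X_i)_{i=1}^n$, $n\ge3$, be i.i.d. from $P$.

ASSUMPTION 1. $X$ has a Lebesgue density $p$ with $p(x)\le M(1+\|x\|)^{-2d}$.

Let $\mathcal P$ be the class of all $P$ satisfying Assumption 1. The density need not be continuous or bounded below, and the conditional distribution of $(Y,Z)$ given $X$ is arbitrary. Constants $C$ and $c$ depend only on $d$, $M$ and the kernel below, unless stated otherwise. Let $\Theta$ be the unit sphere, and let $p_\theta$ be the density of $S=\theta^\top X$. Assumption 1 gives $p_\theta\le C$ and $\mathbf E\|X\|\le C$.

Following Delgado and González Manteiga (2001), define

$$(2)\qquad \Psi_\theta(u,y,z)\equiv\mathbf E\big[p_\theta(S)1\{S\le u\}\operatorname{Cov}(1\{Y\le y\},1\{Z\le z\}\mid S)\big].$$

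Let $\|\cdot\|_\mu$ be the $L_2$-norm under the standard normal distribution $\mu$ on $\mathbf R^3$. By right continuity and differentiation in $u$, $\|\Psi_\theta\|_\mu=0$ if and only if $H_0(\theta)$ holds. The object of inference is $\Psi_{\hat\theta}$, the map $\theta\mapsto\Psi_\theta$ evaluated at $\hat\theta$.

Write $\mathcal Fg(\zeta)=\int e^{i\zeta^\top x}g(x)\,dx$. Take an even Schwartz function $K$ with $0\le\mathcal FK\le1$ and $\mathcal FK=1$ on $[-4,4]$. With $K_h=K(\cdot/h)/h$ and $S_i=\theta^\top X_i$, let

$$\hat\Psi_\theta(u,y,z)\equiv\frac1{n(n-1)}\sum_{i\ne j}K_h(S_i-S_j)1\{S_i\le u,Y_i\le y\}\big(1\{Z_i\le z\}-1\{Z_j\le z\}\big).$$

Since $\theta$ and $-\theta$ give the same hypothesis, put $\operatorname{dist}(\theta,\theta')=\min\{\|\theta-\theta'\|,\|\theta+\theta'\|\}$. Let $B(\theta,h)$ be the corresponding closed ball in $\Theta$. For a function $a=a(Y,Z,X)$ with values in $[0,1]$, and for $g\in L_2(\mathbf R)$, define

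$$f_{a,\theta}(s)\equiv\mathbf E[a\mid\theta^\top X=s]\,p_\theta(s),\qquad e(g,h)\equiv\frac1{2\pi}\int_{|t|\ge1/h}|\mathcal Fg(t)|^2dt .$$

Smoothness conditions are ordinarily used to make $e(f_{a,\theta},h)$ small. The next lemma does so without them.

LEMMA 1. *Suppose that Assumption 1 holds. Let $a_1,\dots,a_k$ be nonnegative functions of $(Y,Z,X)$ with $\sum_la_l\le1$. Let $Q'$ be a finite measure on $\Theta$ such that $Q'(B(\theta,h))\le\varepsilon$ for $Q'$-almost every $\theta$. Then*

$$\sum_l\int e(f_{a_l,\theta},h)\,Q'(d\theta)\le C\varepsilon .$$

PROOF. Put $g_l(x)=\mathbf E[a_l\mid X=x]p(x)$. Then $\mathcal Ff_{a_l,\theta}(t)=\mathcal Fg_l(t\theta)$ and $\sum_lg_l^2\le p^2$. Tile $\mathbf R^d$ by cubes $D$ of diameter $1/2$, and let

$$\lambda(D)=\iint1\{|t|\ge1/h,\ t\theta\in D\}\,dt\,Q'(d\theta).$$

If $\lambda(D)>0$, then $D$ contains a point $t_1\theta_1$ with $|t_1|\ge1/h$ and $Q'(B(\theta_1,h))\le\varepsilon$. Every nonzero point $t\theta$ of $D$ satisfies

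$$\operatorname{dist}(\theta,\theta_1)\le2\|t\theta-t_1\theta_1\|/|t_1|\le h .$$

A line meets $D$ in length at most $1/2$, so $\lambda(D)\le\varepsilon$. The sum in the lemma is therefore at most $\varepsilon\sum_l\sum_D\sup_D|\mathcal Fg_l|^2$. By the Sobolev embedding on each cube and Plancherel's identity,

$$\sum_l\sum_D\sup_D|\mathcal Fg_l|^2\le C\sum_l\|\mathcal Fg_l\|_{H^d(\mathbf R^d)}^2\le C\int(1+\|x\|)^{2d}p(x)^2dx\le C.\qquad\square$$

Let $Q=Q_n$ be the distribution of $\hat\theta$, and define

$$(3)\qquad q(\theta,h)\equiv Q(B(\theta,h)),\qquad \pi_n(\varepsilon)\equiv Q\{\theta:q(\theta,(n\varepsilon)^{-2})>\varepsilon\}.$$

THEOREM 1. *Let $P\in\mathcal P$ and $t>0$.*

(i) *If $\hat\theta$ is independent of the sample and $\varepsilon\ge\max\{n^{-1/2},h,(n\sqrt h)^{-1}\}$, then*

$$(4)\qquad \Pr\{\|\hat\Psi_{\hat\theta}-\Psi_{\hat\theta}\|_\mu>t\varepsilon\}\le Q\{\theta:q(\theta,h)>\varepsilon\}+C/t .$$

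(ii) *If $h=1/n$ and $\varepsilon\ge\sqrt{(\log n)/n}$, then (4) holds however $\hat\theta$ depends on the sample.*

The bound holds for each pair $(P,Q)$, so the distribution of $\hat\theta$ may depend on $P$.

To describe optimality, fix $Q$ and let $\hat\theta\sim Q$ be independent of the sample. Define

$$\mathcal E_n(\varepsilon_0,\varepsilon_1)\equiv\inf_\varphi\sup_{P\in\mathcal P}\Big[\Pr\{\varphi=1,\|\Psi_{\hat\theta}\|_\mu\le\varepsilon_0\}+\Pr\{\varphi=0,\|\Psi_{\hat\theta}\|_\mu\ge\varepsilon_1\}\Big].$$

The infimum is over all tests based on $\hat\theta$ and the whole sample. A tolerance $\varepsilon_0$ is natural, because a fitted index will seldom satisfy (1) exactly. For $\varepsilon\in[n^{-1/2},1]$, take $h=(n\varepsilon)^{-2}$ and reject when $\|\hat\Psi_{\hat\theta}\|_\mu>2t\varepsilon$. Theorem 1 gives

$$(5)\qquad \mathcal E_n(t\varepsilon,4t\varepsilon)\le\pi_n(\varepsilon)+C/t .$$

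THEOREM 2. *There are constants $M_0,c,c'>0$, depending only on $d$, such that the following holds when $M\ge M_0$. For every $Q$ and every $\varepsilon\in[n^{-1/2},1]$,*

$$\mathcal E_n(c\varepsilon,4c\varepsilon)\ge c'\pi_n(\varepsilon)\quad\text{and}\quad\mathcal E_n(0,4c\varepsilon)\ge c'\varepsilon\,\pi_n(\varepsilon).$$

*Moreover, every estimator $T$ satisfies $\sup_{P\in\mathcal P}\Pr\{\|T-\Psi_{\hat\theta}\|_\mu>c\varepsilon\}\ge c'\pi_n(\varepsilon)$.*

Thus the single function $\pi_n$ governs the problem. Call a rate $r_n$ *attainable* if some estimators satisfy $\|T_n-\Psi_{\hat\theta}\|_\mu=O_P(r_n)$ uniformly over $\mathcal P$.

COROLLARY 1. *Let $M\ge M_0$, let $\hat\theta\sim Q_n$ be independent of the sample, and let $\hat\theta'$ be an independent copy of $\hat\theta$.*

(i) *The following are equivalent:*

(a) *$\Psi_{\hat\theta}$ can be estimated consistently, uniformly over $\mathcal P$;*

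(b) *$\mathcal E_n(0,\varepsilon)\to0$ for every $\varepsilon>0$;*

(c) *$n^2\operatorname{dist}(\hat\theta,\hat\theta')\to\infty$ in probability.*

(ii) *The rate $n^{-1/2}$ is attainable if and only if*

$$(6)\qquad q(\hat\theta,1/n)=O_P(n^{-1/2}),$$

*and in that case $h=1/n$ attains it.*

(iii) *If $Q_n$ is uniform on a ball of radius $\sigma_n\in[n^{-2},1]$, the best attainable rate is*

$$n^{-1/2}+(n^2\sigma_n)^{-(d-1)/(2d-1)} .$$

A known index corresponds to a point mass, for which (c) fails. By (iii), a random perturbation of any order larger than $n^{-2}$ ends the impossibility. For $d=2$ and $\sigma_n=n^{-1/2}$, the two terms in (iii) are equal. Ordinary sampling error is then just large enough for the parametric rate, and a more accurate fit would make the problem harder.

No deliberate perturbation is needed for the usual estimators. The next proposition verifies (6), and also the following stronger condition, which is used in Section 3.

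ASSUMPTION 2. There is $\kappa\in(0,1)$ with the following property. For each $\eta>0$ and all large $n$, there is a measure $Q_n'\le Q_n$ of total mass at least $1-\eta$ such that

$$Q_n'(B(\theta,h))\le C_\eta(\sqrt nh)^{1+\kappa}\qquad\text{for all }\theta\in\Theta,\ h\ge1/n .$$

PROPOSITION 1. *Suppose that $\hat\theta=\theta_0+N^{-1}\sum_{i=1}^N\ell_i+O_P(1/N)$. Here the $\ell_i$ are i.i.d. and centered, with bounded third moments, and the $k$ largest eigenvalues of their covariance matrix are bounded away from zero.*

(i) *If $k\ge1$ and $N\asymp n$, then (6) holds.*

(ii) *If $k\ge2$, $N=O(n)$ and $N\ge n^{1/2+\beta}$ for some $\beta>0$, then Assumption 2 holds.*

Under the usual regularity conditions, normalized least squares, logit and probit coefficients have such an expansion with $k=d-1$. It requires a nonzero limiting coefficient vector and a nonsingular asymptotic covariance matrix, but not a correctly specified model.

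Lemma 1 also limits the number of fixed directions in which one distribution can hide dependence.

COROLLARY 2. *For each $P\in\mathcal P$, there is a subset of $\Theta$ of Hausdorff dimension at most $1/2$ outside which $\hat\Psi_\theta$, with $h=1/n$, is $\sqrt n$-consistent in $\|\cdot\|_\mu$.*

Not all covariates need to be continuous. Let $V$ collect further covariates of any type, and consider an index $S=\theta^\top X+g(V)$. Suppose that the conditional density of $X$ given $V$ satisfies Assumption 1. By Jensen's inequality,

$$|\mathbf E[ae^{itS}]|^2\le\mathbf E\big|\mathbf E[ae^{it\theta^\top X}\mid V]\big|^2 .$$

The right-hand side does not involve $g$, and Lemma 1 applies to it conditionally on $V$. The density of $S$ is still bounded. Hence Theorem 1(i) holds, with the same proof, for any fitted pair $(\hat\theta,\hat g)$ that is independent of the sample.

**3. Distribution-free tests.** The test behind (5) is conservative, and its critical value depends on $M$. This section constructs a test with a pivotal limit. Throughout the section, $\hat\theta$ is independent of the sample.

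For a given $\theta$, let $F_s$ and $G_s$ be the conditional distribution functions of $Y$ and $Z$ given $S=s$.

ASSUMPTION 3. For every $\theta$, the distributions $F_S$ and $G_S$ have no atoms, with probability one.

This places no restriction on how $F_s$ and $G_s$ vary with $s$. Let $U$ be the probability integral transform of $S$. Let $\tilde Y=F_S(Y)$ and $\tilde Z=G_S(Z)$ be the transforms of Rosenblatt (1952). Denote by $\Pi_s$ the conditional distribution of $(\tilde Y,\tilde Z)$ given $S=s$, and by $\Pi$ the uniform distribution on $[0,1]^2$. Let $\delta(s)$ be the supremum distance between their distribution functions, and let $\tau(s)\ge\delta(s)$ be their total variation distance. Put

$$\delta_\theta\equiv\mathbf E\,\delta(S),\qquad\tau_\theta\equiv\{\mathbf E\,\tau(S)^2\}^{1/2}.$$

For a function $a$ on $[0,1]$, write $a^\perp=a-\int_0^1a$. With $\gamma_y(v)=ye^{yv}$ and $\theta=\hat\theta$, the infeasible process of Song (2009) is

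$$\nu_n(r)\equiv\frac1{\sqrt n}\sum_{i=1}^n1\{U_i\le u\}\gamma_y^\perp(\tilde Y_i)\gamma_z^\perp(\tilde Z_i),\qquad r=(u,y,z)\in[0,1]^3 .$$

Let $D_\theta(r)$ be the mean of one summand at a fixed $\theta$. By uniqueness of Laplace transforms, $D_\theta\equiv0$ if and only if $H_0(\theta)$ holds.

We estimate the transforms by ranks within very small blocks; compare Kim et al. (2022) and Chen, Hore and Barber (2026). Let $m=\lceil\log n\rceil$, and proceed as follows.

1. Sort the sample by $S_i=\hat\theta^\top X_i$ and cut it into consecutive blocks of size $m$, ignoring an incomplete last block.
2. Retain a block if the range of its index values is at most $m^2/n$.
3. For $i$ in the $j$th block, put $\hat U_i=jm/n$. Let $\hat Y_i$ and $\hat Z_i$ be the ranks of $Y_i$ and $Z_i$ within the block, divided by $m$.

With $a^{[m]}=a-m^{-1}\sum_{l=1}^ma(l/m)$, define

$$\hat\nu_n(r)\equiv\frac1{\sqrt n}\sum_{i\ \mathrm{retained}}1\{\hat U_i\le u\}\gamma_y^{[m]}(\hat Y_i)\gamma_z^{[m]}(\hat Z_i).$$

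THEOREM 3. *Let $P=P_n$ be any sequence in $\mathcal P$, let $\hat\theta$ be independent of the sample, and suppose that Assumptions 2 and 3 hold. Suppose that either*

$$\text{(a)}\ \ \delta_{\hat\theta}=o_P(n^{-1/2})\qquad\text{or}\qquad\text{(b)}\ \ \tau_{\hat\theta}=O_P(n^{-1/2}).$$

*Then:*

(i) $\sup_r|\hat\nu_n(r)-\nu_n(r)|=o_P(1)$.

(ii) *$\hat\nu_n-\sqrt nD_{\hat\theta}$ converges weakly in $l_\infty([0,1]^3)$ to a centered Gaussian process $\nu$ with covariance*

$$(u_1\wedge u_2)\int_0^1\gamma_{y_1}^\perp\gamma_{y_2}^\perp\int_0^1\gamma_{z_1}^\perp\gamma_{z_2}^\perp .$$

*In case (a), $\sup_r|\sqrt nD_{\hat\theta}(r)|=o_P(1)$.*

In case (a), Kolmogorov–Smirnov and Cramér–von Mises functionals of $\hat\nu_n$ have limits that are free of $P$, $M$ and $Q$. Their quantiles can be simulated from $\nu_n$ with independent uniform triples. Case (b) shows that the tests have the local power of their infeasible counterparts. By Proposition 1(ii), a vanishing fraction of the data suffices for fitting $\hat\theta$, so splitting the sample has no first-order cost.

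The test is also valid for the smooth single-index null hypothesis. Suppose that $d\ge3$ and

$$P\{Y\le y,Z\le z\mid X\}=F(y\mid\theta_0^\top X)\,G(z\mid\theta_0^\top X),$$

where $F$ and $G$ are $L$-Lipschitz in the index. The Cauchy–Schwarz inequality gives $\delta(s)\le L^2\operatorname{Var}(\theta_0^\top X\mid S=s)$. Hence $\delta_\theta\le CL^2\|\theta-\theta_0\|^2$, and (a) holds under Proposition 1(ii).

**4. Discrete random variables.** If $Y$ or $Z$ is integer valued, adding an independent uniform $[0,1)$ variable to it preserves (1) and removes its atoms. Theorem 3 then applies. When both variables take finitely many values, their entire joint distribution with the fitted index can be learned.

THEOREM 4. *Suppose that $Y$ and $Z$ take values in given finite sets and that $\hat\theta\sim Q_n$ is independent of the sample. If $n\operatorname{dist}(\hat\theta,\hat\theta')\to\infty$ in probability, then the distribution of $(Y,Z,\theta^\top X)$ at $\theta=\hat\theta$ can be estimated consistently in total variation, uniformly over such $P\in\mathcal P$.*

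Let $f_{yz}(s)$ be the joint density, with dots denoting summation over a subscript. The functional

$$\int\sum_{y,z}|f_{yz}-f_{y\cdot}f_{\cdot z}/f_{\cdot\cdot}|\,ds$$

is Lipschitz in $L_1$, because its integrand is Lipschitz on the nonnegative orthant. It follows that $H_0(\hat\theta)$ can be tested uniformly consistently against all alternatives separated from it in total variation.

For binary $Y$ and a given strictly increasing link $\Lambda$ with values in $[0,1]$, the calibration error $\mathbf E|P\{Y=1\mid S\}-\Lambda(S)|$ is also Lipschitz in $L_1$. It too can therefore be estimated uniformly consistently. For a fixed continuous score, such guarantees fail without smoothness [Lee et al. (2023)].

## APPENDIX: PROOFS

We use repeatedly that a ball of radius $Ah$ in $\Theta$ contains at most $C(A,d)$ points that are mutually more than $h$ apart.

### A.1. Preliminary results.

LEMMA A1. *Let $f,g\in L_2(\mathbf R)$ with $|f|\le C$. For every $u$,*

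$$\Big|\int_{-\infty}^uf\,(g-K_h*g)\Big|\le C\{e(f,h)+h\}^{1/2}e(g,h)^{1/2}.$$

PROOF. Take a Schwartz function $L$ with $1_{[-1,1]}\le\mathcal FL\le1_{[-2,2]}$, and let $\chi=1_{(-\infty,u]}$. The Fourier transform of $(L_h*\chi)(L_h*f)$ is supported in $[-4/h,4/h]$, so this function is orthogonal to $g-K_h*g$. It differs from $\chi f$ by

$$\chi\,(f-L_h*f)+(\chi-L_h*\chi)(L_h*f),$$

whose $L_2$-norm is at most $e(f,h)^{1/2}+Ch^{1/2}$. Finally, $\|g-K_h*g\|_2^2\le e(g,h)$. $\square$

LEMMA A2. *Let $Q'\le Q$ have total mass at least $1-\eta$, and suppose that $Q'(B(\theta,h))\le\varepsilon$ for all $\theta$. Then $Q\{\theta:q(\theta,h)>2\varepsilon\}\le C\eta$.*

PROOF. Take a maximal $h$-separated subset of $\{\theta:q(\theta,h)>2\varepsilon\}$. The balls of radius $h$ around its points cover this set and have bounded overlap. Each such ball $B$ satisfies $Q(B)\le2(Q-Q')(B)$. Summing over the balls gives the result. $\square$

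For the blocks of Section 3, put

$$d_{ij}=\|F_{S_i}-F_{S_j}\|_\infty+\|G_{S_i}-G_{S_j}\|_\infty .$$

For retained $i$, let $\bar d_i$ be the average of $d_{ij}$ over the block of $i$.

LEMMA A3. *Let $\hat\theta$ be independent of the sample, and suppose that Assumptions 1–3 hold. Then $o_P(n)$ observations are discarded, and*

$$\sum_{i\ \mathrm{retained}}\bar d_i^2=o_P(\sqrt n).$$

PROOF. Let $h=m^2/n$. At most $2\sqrt m/h$ blocks lying in $[-\sqrt m,\sqrt m]$ have range above $h$. The number of discarded observations is therefore at most

$$2n/\sqrt m+\#\{i:|S_i|>\sqrt m\}+3m=o_P(n).$$

For the second claim it suffices, by symmetry, to treat the part of $d_{ij}$ that comes from $Y$. Fix $\theta$ and put

$$\omega(s,s')=\sup_y|p_\theta(s)F_s(y)-p_\theta(s')F_{s'}(y)| .$$

Letting $y\to\infty$ shows that $|p_\theta(s)-p_\theta(s')|\le\omega(s,s')$. Hence $p_\theta(s)\|F_s-F_{s'}\|_\infty\le2\omega(s,s')$, and the same holds with $p_\theta(s')$. By Jensen's inequality,

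$$(7)\qquad \mathbf E\Big[\sum_i\bar d_i^2\Bigm|\hat\theta=\theta\Big]\le\frac{Cn^2}m\int_{-h}^h\!\int\omega(s,s+t)^2\,ds\,dt .$$

Let $\mathcal D_k$ be nested partitions of $\mathbf R$ into $2^k$ intervals of equal probability under the marginal distribution of $Y$. Put $k_n=\lceil2\log_2n\rceil$, and write $f_I=f_{a,\theta}$ for $a=1\{Y\in I\}$. A half-line is a disjoint union of at most one member of each $\mathcal D_k$, $k\le k_n$, and part of one member of $\mathcal D_{k_n}$. Thus

$$(8)\qquad \omega(s,s')^2\le Ck_n\sum_{k\le k_n}\sum_{I\in\mathcal D_k}|f_I(s)-f_I(s')|^2+C\sum_{I\in\mathcal D_{k_n}}\{f_I(s)^2+f_I(s')^2\}.$$

For $|t|\le h$, Plancherel's identity gives

$$\|f_I(\cdot+t)-f_I\|_2^2\le\frac1{2\pi}\int\min\{4,h^2\zeta^2\}|\mathcal Ff_I(\zeta)|^2d\zeta=\int_0^{2/h}2h^2x\,e(f_I,1/x)\,dx .$$

Sum over $I\in\mathcal D_k$ and integrate against $Q_n'$. Since $2/h\le n$, Lemma 1 and Assumption 2 bound the result by

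$$C_\eta\int_0^{2/h}h^2x(\sqrt n/x)^{1+\kappa}dx\le C_\eta(\sqrt nh)^{1+\kappa}.$$

For $I\in\mathcal D_{k_n}$ we have $|\mathcal Ff_I|\le2^{-k_n}$, so

$$\sum_{I\in\mathcal D_{k_n}}\|f_I\|_2^2\le n2^{-k_n}+\sum_{I\in\mathcal D_{k_n}}e(f_I,1/n).$$

The $Q_n'$-integral of this is at most $C_\eta n^{-(1+\kappa)/2}$. By (8), the $Q_n'$-integral of (7) is at most $C_\eta n^{(1-\kappa)/2}(\log n)^7=o(\sqrt n)$. Markov's inequality completes the proof, since $\eta$ is arbitrary. $\square$

We next construct the functions used in the lower bound. Let $w$ be a radial Schwartz probability density with $\mathcal Fw$ supported in the unit ball. It can be obtained by squaring and normalizing a real radial function whose Fourier transform is smooth and supported in the ball of radius $1/2$. Let $w_1$ be its one-dimensional marginal. Write $R_\theta g(s)$ for the integral of $g$ over $\{x:\theta^\top x=s\}$.

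Fix a nonzero, real, even Schwartz function $\psi$, with $\mathcal F\psi$ supported in $\{2\le|t|\le3\}$, such that

$$\sup_s\sum_{l\in\mathbf Z}\{|\psi(s-l)|+|\psi'(s-l)|\}\le1 .$$

Let $h\le1$, and let $\theta_1,\dots,\theta_J$ be mutually more than $2h$ apart. Let $a>0$ satisfy $v\equiv Ja^2\le1$. For $b\in\{0,1\}^J$ and independent random signs $\xi_{jl}$, define

$$\phi_j(s)=\sum_l\xi_{jl}\psi(s-l),\qquad g_j(x)=\phi_j(\theta_j^\top x/h),$$

and

$$(9)\qquad H=\operatorname{Im}\prod_{j=1}^J(1+iab_jg_j).$$

Since $|g_j|\le1$, the product and all its subproducts have modulus at most $e^{v/2}<2$.

LEMMA A4. *There are $c_1,c_2,p_0\in(0,1)$ and $C$, depending only on $d$, such that the following holds for all $b$, $j$ and $\theta\in B(\theta_j,c_1h)$.*

(i) *If $b_j=0$, then $\mathbf E\|R_\theta(wH)\|_2^2\le Ca^2v^2$.*

(ii) *If $b_j=1$, then $\int_{-\infty}^0R_\theta(wH)^2\ge c_2^2a^2$ with probability at least $p_0-Cv^2$.*

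PROOF. The Fourier transform of $\psi(s-\cdot)\psi(s'-\cdot)$ is supported in $[-6,6]\subset(-2\pi,2\pi)$. Poisson summation therefore gives

$$\mathbf E\phi_j(s)\phi_j(s')=\frac1{2\pi}\int|\mathcal F\psi(t)|^2e^{it(s-s')}dt .$$

Thus $g_j$ is weakly stationary. Its spectral measure $\lambda_j$ has mass $\|\psi\|_2^2\le1$. It is carried by $\{t\theta_j:2/h\le|t|\le3/h\}$, with density at most $Ch$ per unit length.

Let $\mathbb T$ be the tube of points within distance one of the line $\mathbf R\theta$. For any bounded, weakly stationary field $g$ with spectral measure $\lambda$,

$$(10)\qquad \mathbf E\|R_\theta(wg)\|_2^2=\frac1{2\pi}\iint|\mathcal Fw(t\theta-\zeta)|^2dt\,\lambda(d\zeta)\le\lambda(\mathbb T).$$

The distance from $t\theta_k$ to a line $\mathbf R\theta'$ is at least $|t|\operatorname{dist}(\theta_k,\theta')/\sqrt2$. This has two consequences.

First, for $k\ne j$ we have $\operatorname{dist}(\theta_k,\theta)>h$, so $\lambda_k(\mathbb T)=0$. By (10), $R_\theta(wg_k)=0$ almost surely.

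Second, the supports of the $\lambda_k$ are more than $2$ apart. Hence $\bar\lambda=\sum_k\lambda_k$ gives mass at most $Ch$ to every unit ball. The part of any translate of $\mathbb T$ that lies within $3/h$ of the origin is covered by $C/h$ unit balls. So $\bar\lambda$ gives mass at most $C$ to every translate of $\mathbb T$, and $\bar\lambda^{*l}(\mathbb T)\le CJ^{l-1}$.

Write $H=a\sum_kb_kg_k+H'$, where $H'$ collects the products of three or more distinct $g_k$. Products over different sets of indices are uncorrelated, and the spectral measure of each is the convolution of the corresponding $\lambda_k$. The spectral measure of $H'$ is thus dominated by $\sum_{l\ge3}a^{2l}\bar\lambda^{*l}/l!$. By (10),

$$(11)\qquad \mathbf E\|R_\theta(wH')\|_2^2\le C\sum_{l\ge3}a^{2l}J^{l-1}/l!\le Ca^2v^2 .$$

This proves (i).

For (ii), choose the sign for which $\|\theta_j\mp\theta\|\le c_1h$. Then $|g_j(x)-\phi_j(\pm\theta^\top x/h)|\le c_1\|x\|$. So $R_\theta(wg_j)$ is within $Cc_1$, in $L_2$, of $w_1(s)\phi_j(\pm s/h)$.

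Put $w_0=\int_{-\infty}^0w_1^2$. The variable $\int_{-\infty}^0w_1(s)^2\phi_j(\pm s/h)^2ds$ is at most $w_0$ and has mean $w_0\|\psi\|_2^2$. It is therefore at least half its mean with probability at least $p_0=\|\psi\|_2^2/2$. Choose $c_2$ so that $9c_2^2\le w_0p_0$, and then $c_1$ so that $Cc_1\le c_2$. With probability at least $p_0$, the $L_2(-\infty,0)$-norm of $R_\theta(wg_j)$ is then at least $2c_2$. By (11), $\|R_\theta(wH')\|_2\le c_2a$ except with probability $Cv^2$. The triangle inequality gives (ii). $\square$

### A.2. Proofs of the main results.

PROOF OF THEOREM 1. Fix $\theta$. Write $f_y^Y$, $f_z^Z$ and $f_{yz}^{YZ}$ for $f_{a,\theta}$ with $a$ equal to $1\{Y\le y\}$, $1\{Z\le z\}$ and their product. Then

$$\Psi_\theta(u,y,z)=\int_{-\infty}^u(f_{yz}^{YZ}p_\theta-f_y^Yf_z^Z).$$

The mean of $\hat\Psi_\theta$ is the same expression with $p_\theta$ and $f_z^Z$ convolved with $K_h$. Put

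$$\bar e(\theta,h)=\int\{e(p_\theta,h)+e(f_y^Y,h)+e(f_z^Z,h)+e(f_{yz}^{YZ},h)\}\,d\mu .$$

Since $\mu$ is a product measure, Lemma A1 gives

$$(12)\qquad \|\mathbf E\hat\Psi_\theta-\Psi_\theta\|_\mu\le C\{\bar e(\theta,h)+h\}.$$

Apply Lemma 1 to the restriction of $Q$ to $\{\theta:q(\theta,h)\le\varepsilon\}$. It shows that the integral of (12) over this set is at most $C\varepsilon$. This step uses only the marginal distribution of $\hat\theta$. By Markov's inequality, it remains to show that $\|\hat\Psi_\theta-\mathbf E\hat\Psi_\theta\|_\mu$, evaluated at $\hat\theta$, has mean at most $C\varepsilon$.

(i) For fixed $(\theta,u,y,z)$, $\hat\Psi_\theta$ is a $U$-statistic whose symmetrized kernel is bounded by $|K_h(S_i-S_j)|$. Since $p_\theta\le C$, the first Hoeffding projection is bounded, and the kernel has second moment at most $C/h$. The variance is therefore at most $C\{1/n+1/(n^2h)\}\le C\varepsilon^2$. Integrate over $\mu$ and use the independence of $\hat\theta$.

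(ii) We use the inequality of Giné, Latała and Zinn (2000), together with decoupling. For a bounded, symmetric, degenerate kernel $k$, i.i.d. variables $O_i$ and $l\ge2$, it states that

$$\Big\|\sum_{i\ne j}k(O_i,O_j)\Big\|_l\le C\Big\{l^{1/2}n\|k\|_2+ln\|k\|_{\mathrm{op}}+l^{3/2}n^{1/2}\sup_o\|k(o,\cdot)\|_2+l^2\|k\|_\infty\Big\}.$$

Here $\|k\|_{\mathrm{op}}$ is the norm of the integral operator on $L_2$.

The degenerate part of our kernel is bounded by $C+|K_h(S_i-S_j)|$. With $h=1/n$, both $L_2$-norms are at most $C\sqrt n$, and $\|k\|_\infty\le Cn$. Schur's test gives $\|k\|_{\mathrm{op}}\le C$. The linear part is an average of bounded variables. Taking $l=2\vee\log n$ and using Jensen's inequality over $\mu$, we obtain

$$\{\mathbf E\|\hat\Psi_\theta-\mathbf E\hat\Psi_\theta\|_\mu^l\}^{1/l}\le C\sqrt{(\log n)/n}.$$

A Euclidean $n^{-5}$-net of $\Theta$ has at most $Cn^{5d}$ points. So the expected maximum over the net obeys the same bound with a larger constant. Finally, $K$ is Lipschitz and the marginals of $\mu$ have bounded densities, so

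$$\|\hat\Psi_\theta-\hat\Psi_{\theta'}\|_\mu\le Cn^2\|\theta-\theta'\|^{1/2}\cdot\frac1n\sum_i(1+\|X_i\|).$$

This extends the bound to the supremum over $\Theta$. $\square$

PROOF OF THEOREM 2. Choose $M_0$ so that $w$ satisfies Assumption 1. Put $h=(n\varepsilon)^{-2}\le1$, and assume that $\pi_n(\varepsilon)>0$.

*Choice of directions.* Take a maximal $c_1h$-separated subset of $\{\theta:q(\theta,h)>\varepsilon\}$. The balls of radius $h$ around its points have bounded overlap and mass above $\varepsilon$, so it has at most $C/\varepsilon$ points. Each point has boundedly many others within $2h$. The subset therefore splits into boundedly many classes whose members are more than $2h$ apart. One class $\{\theta_1,\dots,\theta_J\}$ satisfies

$$(13)\qquad J\le C/\varepsilon,\qquad\sum_jQ(B(\theta_j,c_1h))\ge\pi_n(\varepsilon)/C,$$

and these balls are disjoint.

*The prior.* Let $a^2=c_0\varepsilon$, with $c_0$ small, so that $v\le Cc_0\le1$. Draw $b$ uniformly from $\{0,1\}^J$ and form $H$ as in (9). Let $X$ have density $w$, and let

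$$P\{Y=y,Z=z\mid X=x\}=\tfrac14\{1+(y+z)H(x)/8\},\qquad y,z\in\{-1,1\}.$$

These probabilities are at least $1/8$. We have $\mathbf E[Y|X]=\mathbf E[Z|X]=H/8$ and $\mathbf E[YZ|X]=0$. Hence

$$\Psi_\theta(u,y,z)=-\frac1{256}\,1\{y,z\in[-1,1)\}\int_{-\infty}^uR_\theta(wH)^2 .$$

By Lemma A4, there is $c_3>0$, depending only on $d$, such that for $\theta\in B(\theta_j,c_1h)$,

$$(14)\qquad\begin{aligned}\Pr\{\|\Psi_\theta\|_\mu\le c_3a^2\mid b_j=0\}&\ge1-Cv^2,\\ \Pr\{\|\Psi_\theta\|_\mu\ge4c_3a^2\mid b_j=1\}&\ge p_0-Cv^2 .\end{aligned}$$

*The sample reveals little about $b_j$.* Condition on $(b_k,g_k)_{k\ne j}$. Then $H=H_1+ab_jg_jH_2$, where $H_1$ and $H_2$ are fixed functions bounded by $2$. Let $P_0$ be the distribution of one observation when $b_j=0$. When $b_j=1$, its density relative to $P_0$ is $1+\sum_l\xi_{jl}\Delta_l$, where

$$P_0\Delta_l=0,\qquad|\Delta_l|\le Ca|\psi(\theta_j^\top x/h-l)| .$$

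The matrix $\Gamma_{ll'}=P_0(\Delta_l\Delta_{l'})$ satisfies $\max|\Gamma_{ll'}|\le Ca^2h$ and $\sum|\Gamma_{ll'}|\le Ca^2$. Its Frobenius norm therefore obeys

$$n^2\|\Gamma\|_F^2\le Cn^2a^4h=Cc_0^2 .$$

Let $\chi^2$ be the chi-square divergence from $P_0^n$ of the mixture over the signs. With independent sign sequences $\xi$ and $\xi'$,

$$1+\chi^2=\mathbf E(1+\xi^\top\Gamma\xi')^n\le\mathbf Ee^{n\xi^\top\Gamma\xi'}\le\det(I-n^2\Gamma^2)^{-1/2}\le e^{Cc_0^2}.$$

The second inequality replaces both sequences by Gaussian ones, using $\cosh t\le e^{t^2/2}$. It holds for finite sections of $\Gamma$ and passes to the limit by bounded convergence.

Now average over the conditioning variables. The distributions of the sample given $b_j=0$ and given $b_j=1$ are within $Cc_0$ in total variation.

*Conclusion.* Put $c=c_3c_0$. Given $\hat\theta=\theta\in B(\theta_j,c_1h)$, every test satisfies

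$$\Pr\{\varphi=1\mid b_j=0\}+\Pr\{\varphi=0\mid b_j=1\}\ge1-Cc_0 .$$

By (14), the prior average of the two errors in $\mathcal E_n(c\varepsilon,4c\varepsilon)$ is at least $(p_0-Cc_0-Cv^2)/2$. This exceeds $p_0/4$ when $c_0$ is small. Integrating over $\theta$ and using (13) proves the first inequality.

For the second, keep only the heaviest ball in (13), whose mass is at least $\varepsilon\pi_n(\varepsilon)/C$. Repeat the argument with $J=1$. Now $b_1=0$ gives $H=0$, so the null hypothesis holds exactly.

The claim about estimators follows from the first inequality, applied to $\varphi=1\{\|T\|_\mu>2c\varepsilon\}$. $\square$

PROOF OF COROLLARY 1. (i) By Theorems 1 and 2, each of (a) and (b) is equivalent to $\pi_n(\varepsilon)\to0$ for every $\varepsilon\in(0,1]$. For sufficiency, use a sequence $\varepsilon_n\to0$ so slow that $\pi_n(\varepsilon_n)\to0$. The condition on $\pi_n$ says that $q(\hat\theta,A/n^2)\to0$ in probability for every $A$. This is (c), because

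$$\mathbf Eq(\hat\theta,A/n^2)=\Pr\{\operatorname{dist}(\hat\theta,\hat\theta')\le A/n^2\}.$$

(ii) Sufficiency follows from (4), with $h=1/n$ and $\varepsilon$ a large multiple of $n^{-1/2}$.

Conversely, suppose that the rate is attainable and fix $\eta>0$. Theorem 2 gives $t\ge1$ with $\pi_n(tn^{-1/2})\le\eta$ for large $n$. Let $Q'$ be the restriction of $Q$ to $\{\theta:q(\theta,1/(t^2n))\le tn^{-1/2}\}$. The intersection of this set with any ball of radius $1/n$ is covered by $C_t$ balls of radius $1/(t^2n)$ centered in the set. Hence $Q'(B(\theta,1/n))\le C_t\,tn^{-1/2}$ for all $\theta$, and Lemma A2 gives (6).

(iii) On the support of $Q_n$ we have $q(\theta,h)\asymp\min\{1,(h/\sigma_n)^{d-1}\}$. Put $\varepsilon_n^*=(n^2\sigma_n)^{-(d-1)/(2d-1)}$. Then $\pi_n(\varepsilon)=0$ for $\varepsilon\ge\min\{1,C\varepsilon_n^*\}$, and $\pi_n(\varepsilon)=1$ for $\varepsilon\le\varepsilon_n^*/C$. Apply Theorems 1 and 2. The term $n^{-1/2}$ is necessary by a two-point comparison, in which $Y$ and $Z$ are symmetric signs independent of $X$ with correlation $0$ or $n^{-1/2}/2$. $\square$

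PROOF OF PROPOSITION 1. Given $\eta$, choose $A\ge1$ so that the remainder is at most $A/N$ with probability at least $1-\eta$. Let $Q_n'$ be the distribution of $\hat\theta$ restricted to this event.

Project $\ell_i$ on its $k$ leading principal directions. By the moment conditions, the characteristic function of the projection has modulus at most $e^{-c\|t\|^2}$ in a fixed neighborhood of zero. Esseen's (1966) inequality bounds the probability of any unit ball by a constant times the integral of the absolute characteristic function over such a neighborhood. The projection of $\sum_i\ell_i$ thus lies in any given unit ball with probability $O(N^{-k/2})$. Covering by unit balls gives

$$Q_n'(B(\theta,h))\le C_\eta(Nh+1)^kN^{-k/2},$$

where the constant also depends on the moment bounds.

For (i), take $k=1$ and $h=1/n$, and apply Lemma A2. For (ii), take $k=2$. The bound becomes $C_\eta\min\{1,nh^2+n^{-1/2-\beta}\}$, which gives Assumption 2 with $\kappa=\min\{2\beta,1/2\}$. $\square$

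PROOF OF COROLLARY 2. Let $E$ be the Borel set on which $\sum_k2^{k/2}\bar e(\theta,2^{-k})=\infty$. Suppose that its dimension exceeds $1/2$. Frostman's lemma then gives a probability measure $Q'$ on $E$ with $Q'(B(\theta,h))\le Ah^s$ for some $A<\infty$ and $s>1/2$. By Lemma 1 the series is $Q'$-integrable, a contradiction.

Outside $E$, monotonicity in $h$ gives $\bar e(\theta,1/n)=O(n^{-1/2})$. Use (12) and the variance bound in the proof of Theorem 1. $\square$

PROOF OF THEOREM 3. Condition on $\hat\theta$ and $S_1,\dots,S_n$, and write $\mathbf E_S$ for the conditional expectation. The pairs $(\tilde Y_i,\tilde Z_i)$ are then independent, with distributions $\Pi_{S_i}$ and uniform marginals. Almost surely, $Y_i=F_{S_i}^{-1}(\tilde Y_i)$ and $Z_i=G_{S_i}^{-1}(\tilde Z_i)$.

Put $\delta_i=\delta(S_i)$ and $\tau_i=\tau(S_i)$. In both cases $\sum\delta_i=O_P(\sqrt n)$. In case (a) this sum is $o_P(\sqrt n)$, and in case (b) $\sum\tau_i^2=O_P(1)$. For functions $g$ and $g'$ with total variations $V(g)$ and $V(g')$, Hoeffding's covariance identity gives

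$$(15)\qquad\Big|\int g\otimes g'\,d(\Pi_{S_i}-\Pi)\Big|\le\delta_iV(g)V(g').$$

Fix nondecreasing 1-Lipschitz functions $a$ and $b$ on $[0,1]$, and put

$$A_i=a^{[m]}(\hat Y_i),\quad B_i=b^{[m]}(\hat Z_i),\quad A_i^\circ=a^\perp(\tilde Y_i),\quad B_i^\circ=b^\perp(\tilde Z_i).$$

Set $A_i=B_i=0$ in discarded blocks. In retained blocks, let $\tilde A_i$ and $\tilde B_i$ be the analogues of $A_i$ and $B_i$ computed from the ranks of the $\tilde Y_j$ and $\tilde Z_j$. For a block $I$, define

$$W_I=\sum_{i\in I}(A_iB_i-A_i^\circ B_i^\circ).$$

We prove two claims, with bounds that do not depend on $(a,b)$.

C1. $\sum_I|\mathbf E_SW_I|=o_P(\sqrt n)$.

C2. $\sum_I\operatorname{Var}_S(W_I)=o_P(n)$.

PROOF OF C1. Let $i$ belong to a retained block $I$. The pairs $(Y_i,Y_j)$ and $(\tilde Y_i,\tilde Y_j)$ can be ordered differently only if $|\tilde Y_i-\tilde Y_j|\le d_{ij}$. Given $\tilde Y_i$, this has probability at most $2d_{ij}$. Also, given $\tilde Y_i$, its rank is one plus a binomial variable. Hence

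$$(16)\qquad \mathbf E_S[|A_i-\tilde A_i|\mid\tilde Y_i]\le2\bar d_i,\qquad\mathbf E_S[(\tilde A_i-A_i^\circ)^2\mid\tilde Y_i]\le C/m .$$

Let $\bar A_i(v)=\mathbf E_S[A_i\mid\tilde Y_i=v]$, which is monotone with variation at most one. Since $\mathbf E_S\tilde A_i=0$, (16) gives

$$|\mathbf E_SA_i|\le2\bar d_i,\qquad\|\bar A_i-a^\perp\|_\infty\le C\zeta_i,\qquad\zeta_i\equiv\bar d_i+m^{-1/2}.$$

The same bounds hold for $B_i$.

For $j\ne i$, $A_i$ has variation at most $1/m$ in $\tilde Y_j$, and so has $B_i$ in $\tilde Z_j$. Replace $\Pi_{S_j}$ by $\Pi$ for each such $j$ in turn. By (15), this changes $\mathbf E_SA_iB_i$ by at most $m^{-2}\sum_{j\in I}\delta_j$. The resulting value is $\int\bar A_i\otimes\bar B_i\,d\Pi_{S_i}$, which differs from $\mathbf E_SA_i^\circ B_i^\circ$ by

$$\mathbf E_SA_i\,\mathbf E_SB_i+\int(\bar A_i\otimes\bar B_i-a^\perp\otimes b^\perp)\,d(\Pi_{S_i}-\Pi).$$

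In absolute value, the integral is at most $2\delta_i$ by (15), and it is also at most $C\tau_i\zeta_i$.

For discarded $i$, put $\zeta_i=1$ and note that $|\mathbf E_SA_i^\circ B_i^\circ|\le\delta_i\le\tau_i$. Altogether,

$$\sum_I|\mathbf E_SW_I|\le4\sum_{i\ \mathrm{retained}}\bar d_i^2+\frac1m\sum_i\delta_i+C\sum_i\min\{\delta_i,\tau_i\zeta_i\}.$$

The first term is $o_P(\sqrt n)$ by Lemma A3, and so is the second because $m\to\infty$. The third is $o_P(\sqrt n)$ directly in case (a). In case (b), use the Cauchy–Schwarz inequality and $\sum\zeta_i^2=o_P(n)$, which follows from Lemma A3.

PROOF OF C2. Discarded blocks contribute at most their total size, which is $o_P(n)$. For a retained block, let $\tilde W_I$ be $W_I$ with $\tilde A_i\tilde B_i$ in place of $A_iB_i$. Both are bounded by $2m$, and they differ with probability at most $Cm\sum_{i\in I}\bar d_i$.

The square $\tilde W_I^2$ is a sum of $4m^2$ products of a function of the $\tilde Y_j$ and a function of the $\tilde Z_j$. Each of these functions has variation at most $2$ in each argument. By (15), replacing every $\Pi_{S_j}$ by $\Pi$ changes $\mathbf E_S\tilde W_I^2$ by at most $Cm^2\sum_{j\in I}\delta_j$.

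After this replacement, write

$$\tilde W_I=\sum_i(\tilde A_i-A_i^\circ)\tilde B_i+\sum_iA_i^\circ(\tilde B_i-B_i^\circ).$$

The vectors $(\tilde B_i)$ and $(A_i^\circ)$ are centered, and their covariance matrices have norm at most $2$. Each is independent of its coefficients in the display. By (16), the second moment of $\tilde W_I$ is then at most $C$. Summing over retained blocks gives

$$\sum_I\mathbf E_SW_I^2\le\frac{Cn}m+Cm^2\sum_i\delta_i+Cm^3\Big(n\sum_i\bar d_i^2\Big)^{1/2}=o_P(n).$$

This proves C2.

We now complete the proof. The $W_I$ are conditionally independent. By C1, C2 and Doob's inequality, the largest absolute partial sum of $n^{-1/2}W_I$ has conditional expectation $o_P(1)$, uniformly in $(a,b)$. Expand

$$\gamma_y(v)=y+\sum_{k\ge1}\frac{y^{k+1}}{(k-1)!}\,\frac{v^k}k .$$

Each $v^k/k$ is nondecreasing and 1-Lipschitz, and the coefficients are dominated by a summable sequence. It follows that

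$$(17)\qquad\sup_{u,y,z}|\hat\nu_n(u,y,z)-\nu_n(u_n(u),y,z)|=o_P(1).$$

Here $u_n(u)$ is the order statistic of the $U_i$ with rank $m\lfloor nu/m\rfloor$, taken as zero when that rank is zero. Since the $U_i$ are uniform, $\sup_u|u_n(u)-u|=o_P(1)$.

Given $\hat\theta$, the process $\nu_n-\sqrt nD_{\hat\theta}$ is an empirical process indexed by a fixed bounded class on $[0,1]^3$. Its bracketing numbers are polynomial, uniformly in $(P,\theta)$, because $U$ is uniform and $\gamma_y$ is Lipschitz in $y$. By (15), its covariance is uniformly within $C\delta_{\hat\theta}=o_P(1)$ of that of $\nu$. The bracketing central limit theorem for triangular arrays [van der Vaart and Wellner (1996), Theorem 2.11.9] gives asymptotic equicontinuity and weak convergence to $\nu$.

In case (a), $\sup_r|D_{\hat\theta}(r)|\le C\delta_{\hat\theta}=o_P(n^{-1/2})$. In case (b),

$$\sqrt n\,|D_{\hat\theta}(u,y,z)-D_{\hat\theta}(u',y,z)|\le C\sqrt n\,\tau_{\hat\theta}|u-u'|^{1/2}.$$

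In either case $u_n(u)$ may be replaced by $u$ in (17). This proves (i), and (ii) follows. $\square$

PROOF OF THEOREM 4. As in the proof of Corollary 1(i), there are $h_n$ and $\varepsilon_n$ with $nh_n\to\infty$, $\varepsilon_n\to0$ and $Q\{\theta:q(\theta,h_n)>\varepsilon_n\}\to0$. Let

$$\hat f_{yz}(s)=\frac1n\sum_i1\{Y_i=y,Z_i=z\}K_{h_n}(s-S_i).$$

Given $\hat\theta$, its mean integrated squared error is at most $e(f_{yz},h_n)+C/(nh_n)$. By Lemma 1,

$$\mathbf E\big[\|\hat f_{yz}-f_{yz}\|_2^2\,1\{q(\hat\theta,h_n)\le\varepsilon_n\}\big]\le C\{\varepsilon_n+1/(nh_n)\}\to0 .$$

Take the positive part of $\hat f_{yz}$ and restrict it to $[-T_n,T_n]$. The $L_1$-error is then at most

$$\sqrt{2T_n}\,\|\hat f_{yz}-f_{yz}\|_2+C/T_n .$$

If $T_n\to\infty$ slowly enough, this tends to zero in probability, uniformly over $P$. Normalizing the estimate completes the proof. $\square$

## REFERENCES

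BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BŁASIOK, J. and NAKKIRAN, P. (2024). Smooth ECE: Principled reliability diagrams via kernel smoothing. In *International Conference on Learning Representations*.

BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

CANDÈS, E., FAN, Y., JANSON, L. and LV, J. (2018). Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B* **80** 551–577.

CHEN, D., HORE, R. and BARBER, R. F. (2026). Local permutation tests for conditional independence: An adaptive binning perspective. arXiv:2607.20751.

CHOULDECHOVA, A. (2017). Fair prediction with disparate impact. *Big Data* **5** 153–163.

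DELGADO, M. A. and GONZÁLEZ MANTEIGA, W. (2001). Significance testing in nonparametric regression based on the bootstrap. *Ann. Statist.* **29** 1469–1507.

EINMAHL, J. H. J., KOJEVNIKOV, D. and WERKER, B. J. M. (2025). Testing for conditional independence in binary single-index models. arXiv:2512.19641.

ESSEEN, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* **5** 210–216.

FALCONER, K. J. (1982). Hausdorff dimension and the exceptional set of projections. *Mathematika* **29** 109–115.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

HORE, R., SOLOFF, J. A., BARBER, R. F. and SAMWORTH, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

INGSTER, YU. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31** 333–337.

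KIM, I., NEYKOV, M., BALAKRISHNAN, S. and WASSERMAN, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* **50** 3388–3414.

LEE, D., HUANG, X., HASSANI, H. and DOBRIBAN, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *J. Mach. Learn. Res.* **24**.

MARSTRAND, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.* **4** 257–302.

NEYKOV, M., BALAKRISHNAN, S. and WASSERMAN, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49** 2151–2177.

PERES, Y. and SCHLAG, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102** 193–251.

ROSENBAUM, P. R. and RUBIN, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70** 41–55.

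ROSENBLATT, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

SALEM, R. and ZYGMUND, A. (1947). On a theorem of Banach. *Proc. Natl. Acad. Sci. USA* **33** 293–295.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

SONG, K. (2009). Testing conditional independence via Rosenblatt transforms. *Ann. Statist.* **37** 4011–4045.

SONG, X. and YUAN, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.

SPIELMAN, D. A. and TENG, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* **51** 385–463.

SUTHERLAND, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
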